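\documentclass[10pt,twocolumn,letterpaper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.7in,columnsep=0.35in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A Short Proof of the Lower Bound for Noisy Integral Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a definite integral from $T$ noisy values of the integrand. Adams, Barik and Honorio stated that, over a region of $\R^d$ containing an $l_\infty$ ball of radius $r$, the minimax error is $\Omega(2^dr^{d+1}\sqrt{d/T})$. We prove this theorem using only the pigeonhole principle and the triangle inequality. The proof gives the constant $1/6$ for all $d$ and $T$, covers adaptive randomized methods, and needs no condition on the noise level. It works inside a fixed $L^2$ ball, on which the rate is tight for cubic regions and moderate noise. We also show that the affine functions of the original argument cannot produce the factor $\sqrt d$, so the new proof repairs the theorem as well.
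\end{abstract}

\section{Introduction}
\label{sec:introduction}

When an integrand comes from a simulation or a measurement, each of its values is both costly and inexact. One then wants to know how accurately any method can estimate the integral on a budget of $T$ evaluations, and how the answer depends on the dimension $d$ and on the radius $r$ of the region.

Adams, Barik and Honorio \cite[Theorem 1]{abh} gave the lower bound $\Omega(2^dr^{d+1}\sqrt{d/T})$. Their argument combines a packing of the hypercube, a specially built oracle, a reduction from estimation to testing, a bound on KL divergence and Fano's inequality. It also contains an invalid step, which we locate in Appendix \ref{sec:comparison}.

Related bounds have a long history in information-based complexity. Hiding bump functions from a randomized method goes back to Bakhvalov \cite{bakhvalov}; see Novak \cite{novak88,novak14}. Math\'e \cite{mathe} found the exact root mean square error on the $L^2$ ball without noise, and smooth classes with Gaussian noise are treated in \cite{plaskota,cls,bcly}. The shortest route we know from this literature to the theorem of \cite{abh} has three steps. One absorbs the noise into the method, passes from randomized methods to deterministic methods under a prior, and bounds the average error for a uniform prior on signed bumps. The last two steps are stated in Heinrich \cite[(10) and Lemma 2.5(ii)]{heinrich}. Our bump and the count behind it come from this tradition, and we claim neither them nor the order of the error on the $L^2$ ball as new. A direct comparison of two functions that differ on one interval also appears in \cite{bbv}, for nonadaptive noiseless integration of monotone functions.

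Our results are as follows. First, we prove the theorem of \cite{abh} by running the given method twice with the same random numbers, once on zero and once on a single bump. This one comparison handles noise, adaptivity and randomization together. It needs no packing, divergence, prior or reduction, and it invokes no outside result. Next, we check that the bound has the right order on the class used in the proof. Finally, we find the true rate on the affine class of \cite{abh}, which is smaller by a factor of $\sqrt d$.

\section{Preliminaries}
\label{sec:preliminaries}

This section fixes the model. Let $d,T\geq1$ be integers, and let $S\subseteq\R^d$ be a Borel set containing an $l_\infty$ ball $Q$ of radius $r>0$. Thus $Q$ is a cube of volume $(2r)^d$. For an integrable Borel function $f:S\to\R$, the quantity to be estimated is $I(f)=\int_Sf(x)\,dx$.

An \emph{oracle} answers the $t$-th query $x_t\in S$ with $\phi(x_t,f,U_t)$. Here $U_1,\ldots,U_T$ are independent and uniform on $[0,1]$, the map $\phi(\cdot,f,\cdot)$ is measurable, and
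$$\E[\phi(x,f,U_t)]=f(x),\qquad \mathrm{Var}(\phi(x,f,U_t))\leq\sigma^2.$$
We call the oracle \emph{pointwise} if its answer depends on $f$ only through the requested value, that is,
$$\phi(x,f,u)=\Phi(x,f(x),u)$$
for a measurable $\Phi$. Exact evaluation and Gaussian noise are pointwise, as is any noise whose law is determined by $x$ and $f(x)$.

A \emph{method} $\M$ has a random seed $W$ independent of the $U_t$. Each query, and the final output $I_\M(f)$, is a measurable function of $W$ and of the answers received so far. A method that stops early is padded with queries whose answers it ignores. We use the same $W,U_1,\ldots,U_T$ for every integrand, so that all runs are defined on one probability space.

\subsection{Minimax Error}

The maximum risk of $\M$ on a class $\F$ and the minimax error of $\F$ are
\begin{align*}
\epsilon(\M,\F,\phi)&=\sup_{f\in\F}\E\,|I(f)-I_\M(f)|,\\
\epsilon^*(\F,\phi)&=\inf_\M\epsilon(\M,\F,\phi),
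\end{align*}
where the infimum runs over methods with $T$ queries. Enlarging $\F$ cannot decrease either quantity.

\subsection{Function Classes}

The theorem of \cite{abh} concerns the class $\{f\mid f:S\to\R\}$, which we take to mean all integrable functions. Its proof there selects a subclass and one oracle. We treat every pointwise oracle, and our subclass is the $L^2$ ball
$$\F_B=\Big\{f\text{ integrable}:\int_Sf(x)^2\,dx\leq B^2(2r)^d\Big\}.$$
When $S=Q$, these are the functions of root mean square at most $B$. Appendix \ref{sec:hypotheses} shows that no lower bound can hold for completely arbitrary subclasses or oracles.

For comparison, the subclass used in \cite{abh} on $S=[-r,r]^d$ lies in the class $\G$ of affine functions
$$g_{\alpha,\delta}(x)=\frac\delta d\sum_{i=1}^d\alpha_i\,(x(i)+r),$$
where $\alpha\in\{-1,1\}^d$, $0\leq\delta\leq1/4$, and $x(i)$ denotes the $i$-th coordinate of $x$.

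\section{Main Results}
\label{sec:mainresults}

Our first statement contains Theorem 1 of \cite{abh}, with an explicit absolute constant. The assumption $\sup_{x\in S}\|x\|_\infty\leq2\sigma$ made there is not needed.

\begin{theorem}\label{theorem:lower}
Let $S\subseteq\R^d$ contain an $l_\infty$ ball of radius $r$, and let $\phi$ be any pointwise oracle. For all $T\geq1$ and $B>0$,
\begin{equation}\label{eq:ball}
\epsilon^*(\F_B,\phi)\geq\frac{B(2r)^d}{6\sqrt T}.
\end{equation}
In particular, if $\F$ is the class of all integrable functions on $S$, or any subclass containing $\F_{r\sqrt d}$, then
\begin{equation}\label{eq:main}
\epsilon^*(\F,\phi)\geq\frac16\,2^dr^{d+1}\sqrt{\frac dT}.
\end{equation}
\end{theorem}

Letting $B\to\infty$ in \eqref{eq:ball} shows that the minimax error over all integrable functions is in fact infinite. The bound \eqref{eq:main} does not rest on this degeneracy, since it already holds on $\F_{r\sqrt d}$, a class that does not depend on $T$. On that class, the standard Monte Carlo estimate below shows that \eqref{eq:main} is tight up to a factor $6\sqrt2$ when $S$ is the cube and $\sigma\leq r\sqrt d$.

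\begin{theorem}\label{theorem:upper}
If $S=[-r,r]^d$, then every oracle satisfies
$$\epsilon^*(\F_B,\phi)\leq(2r)^d\sqrt{\frac{B^2+\sigma^2}{T}}.$$
\end{theorem}

Finally, one may ask whether the affine class would have served equally well. For $\sigma$ of order $r$, its rate under the hardest oracle is $2^dr^{d+1}/\sqrt T$. So on $\G$ a bound of the form \eqref{eq:main} holds if the constant may depend on $d$, and is false with an absolute constant.

\begin{theorem}\label{theorem:affine}
If $S=[-r,r]^d$, then every oracle satisfies
$$\epsilon^*(\G,\phi)\leq\frac{2^dr^d\sigma}{\sqrt T}.$$
If also $r\leq2\sigma$, there is a pointwise oracle such that, for all $T\geq 1$,
$$\epsilon^*(\G,\phi)\geq\frac{2^dr^{d+1}}{23\sqrt T}.$$
\end{theorem}

Theorems \ref{theorem:upper} and \ref{theorem:affine} are proved in the appendix. The proof of Theorem \ref{theorem:lower} uses neither of them.

\section{Proof of Theorem \ref{theorem:lower}: Minimax Lower Bound}
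\label{sec:proof}

Fix a method $\M$. We find a slab that $\M$ often misses when the integrand is zero, and we place a bump on it.

\subsection{Choosing the Function}

Cut $Q$ along the first coordinate into $2T$ disjoint slabs of equal width, and run $\M$ on the zero function. Each run queries at most $T$ slabs, so the $2T$ probabilities of being queried sum to at most $T$. Hence there is a slab $A$ for which the event
$$E=\{\text{the run on $0$ makes no query in }A\}$$
has probability at least $1/2$. Let $f=B\sqrt{2T}\,\mathbf 1_A$. Since $A$ has volume $(2r)^d/(2T)$,
$$\int_Sf^2=B^2(2r)^d\qquad\text{and}\qquad I(f)=\frac{B(2r)^d}{\sqrt{2T}}.$$
In particular, both $0$ and $f$ belong to $\F_B$.

\subsection{Comparing the Two Runs}

On $E$, the runs on $0$ and on $f$ coincide. Indeed, if their first $t-1$ answers agree, they make the same query $x_t$. This point lies outside $A$, so both runs receive the answer $\Phi(x_t,0,U_t)$. By induction all answers agree, and so $I_\M(f)=I_\M(0)$ on $E$.

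\begin{lemma}\label{lemma:two}
If $0,f\in\F$ and $\Prob[I_\M(f)=I_\M(0)]\geq1/2$, then $\epsilon(\M,\F,\phi)\geq|I(f)|/4$.
\end{lemma}

\begin{proof}
When the outputs agree, the triangle inequality gives
$$|I(0)-I_\M(0)|+|I(f)-I_\M(f)|\geq|I(f)|.$$
The expectation of the left side is therefore at least $|I(f)|/2$. It is also at most $2\epsilon(\M,\F,\phi)$.
\end{proof}

\subsection{Concluding the Proof}

By Lemma \ref{lemma:two}, and since $4\sqrt2<6$,
$$\epsilon(\M,\F_B,\phi)\geq\frac{B(2r)^d}{4\sqrt{2T}}\geq\frac{B(2r)^d}{6\sqrt T}.$$
As $\M$ was arbitrary, this proves \eqref{eq:ball}. Taking $B=r\sqrt d$ gives \eqref{eq:main}. \qed

\section{Concluding Remarks}

The factor $\sqrt d$ in \eqref{eq:main} measures the size of the admissible integrands. Any proof must use integrands that large: by Theorem \ref{theorem:upper} with $\sigma=r$, a subclass of $\F_B$ on the cube can have error $c\,2^dr^{d+1}\sqrt{d/T}$ only if $B^2\geq(c^2d-1)r^2$. Our argument also uses the freedom to concentrate an integrand on a thin slab. Classes with bounded derivatives restrict that freedom and have different rates, for which we refer to \cite{novak14,plaskota,cls,bcly}.

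\clearpage
\appendix
\onecolumn

\section{Proof of Theorem \ref{theorem:upper}: Monte Carlo Upper Bound}

\begin{proof}
Let $f\in\F_B$. Query $T$ independent uniform points of $S$, and call the answers $Y_1,\ldots,Y_T$. These are independent and identically distributed, with
$$\E[Y_t]=\frac{I(f)}{(2r)^d},\qquad \E[Y_t^2]\leq\frac1{(2r)^d}\int_Sf^2+\sigma^2\leq B^2+\sigma^2.$$
The estimate $(2r)^dT^{-1}\sum_tY_t$ is therefore unbiased, with variance at most $(2r)^{2d}(B^2+\sigma^2)/T$. Its expected absolute error is at most its standard deviation.
\end{proof}

\section{Proof of Theorem \ref{theorem:affine}: Minimax Error of the Affine Class}

\subsection{Upper Bounding the Error}

\begin{proof}
Every affine $g$ on $[-r,r]^d$ satisfies $I(g)=(2r)^dg(0)$. Query the origin $T$ times and return $(2r)^d$ times the average answer. This estimate is unbiased and has standard deviation at most $(2r)^d\sigma/\sqrt T$.
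\end{proof}

\subsection{Lower Bounding the Error}

We use Lemma \ref{lemma:two} again, but now the noise hides the function. The oracle almost always answers zero on small values, a device familiar from mean estimation \cite[Section 4.3]{dllo}.

\begin{proof}
Note that $\sigma\geq r/2>0$. Define
$$p(y)=\frac{y^2}{y^2+\sigma^2},\qquad
\Phi(x,y,u)=\begin{cases}y/p(y)&\text{if }u<p(y),\\ 0&\text{otherwise.}\end{cases}$$
For $y=0$ the answer is always $0$. For $y\neq0$ it has mean $y$ and second moment $y^2/p(y)=y^2+\sigma^2$. Hence $\Phi$ defines a pointwise oracle with variance at most $\sigma^2$.

Let $f=g_{\alpha,\delta}$ with $\alpha=(1,\ldots,1)$ and $\delta=1/(4\sqrt{2T})$. Then $0,f\in\G$, and on $S$ we have
$$0\leq f(x)\leq2r\delta\leq\frac\sigma{\sqrt{2T}},\qquad\text{so}\qquad p(f(x))\leq\frac{f(x)^2}{\sigma^2}\leq\frac1{2T}.$$
By the union bound, with probability at least $1/2$ we have $U_t\geq1/(2T)$ for every $t$. On this event any method $\M$ receives only zeros, both on $0$ and on $f$, so its two outputs agree. Since $I(f)=\delta\,2^dr^{d+1}$, Lemma \ref{lemma:two} gives
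\[
\epsilon(\M,\G,\phi)\geq\frac{2^dr^{d+1}}{16\sqrt{2T}}\geq\frac{2^dr^{d+1}}{23\sqrt T}.\qedhere
\]
\end{proof}

\section{Comparison with the Original Argument}
\label{sec:comparison}

\subsection{Locating the Invalid Step}

The argument of \cite{abh} needs exponentially many vectors $\alpha$ whose functions $g_{\alpha,\delta}$ have well separated integrals. On $[-r,r]^d$,
$$|I(g_{\alpha,\delta})-I(g_{\beta,\delta})|=\frac{\delta\,2^dr^{d+1}}{d}\,\Big|\sum_{i=1}^d(\alpha_i-\beta_i)\Big|.$$
Section 4.2 of \cite{abh} moves the absolute value inside the sum, which ignores cancellation. For fixed $\delta$ the integral takes at most $d+1$ values. Any packing with more than $d+1$ elements therefore contains two vectors with the same integral, and its separation is zero.

No other packing can repair the step. The oracle of \cite{abh} returns values in $[-r,r]$, so it is admissible with $\sigma=r$. Theorem \ref{theorem:affine} then bounds the minimax error of all of $\G$ by $2^dr^{d+1}/\sqrt T$.

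\subsection{Checking the Hypotheses}
\label{sec:hypotheses}

Some condition on the class is necessary, because a class with one element has minimax error zero.

Some condition on the oracle is necessary too. Suppose $\sigma>0$ and fix a bijection $b:\R\to(0,1)$. Consider the oracle that rounds $f(x)$ at random, without bias, to one of the two adjacent points of $\sigma(\mathbb Z+b(I(f)))$. Its variance is at most $\sigma^2/4$. Yet any one answer, divided by $\sigma$, has fractional part $b(I(f))$ and so reveals the integral exactly. The pointwise condition excludes such oracles.

The particular oracle of \cite{abh} is defined only on the affine functions. On $g_{\alpha,\delta}$ it picks a uniform coordinate $i$ and returns $\pm(x(i)+r)/2$ with probabilities $1/2\pm\alpha_i\delta$. Let $N(x,u)$ be its answer when $\delta=0$, and extend the oracle to every $f\notin\G$ by returning $f(x)+N(x,u)$. Section \ref{sec:proof} calls the oracle only on $0$ and on a bump outside $\G$. On both of these the extension has the pointwise form $\Phi(x,y,u)=y+N(x,u)$. Theorem \ref{theorem:lower} therefore holds for this oracle as well, with the same proof.

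\end{document}
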